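# On Straight Segments of Squared-Error Rate-Distortion Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**—Csiszár [1] showed that certain sums formed from an optimal reproducing distribution are unique, although the distribution itself need not be. For real sources and squared error, the distribution is known to be unique if the source alphabet is finite or has an accumulation point. In this note we show that the remaining case is different: there is a real source, with a discrete alphabet and exponentially decreasing tails, whose R(d) curve contains a straight segment. We also prove uniqueness for sources having all exponential moments and a bounded number of letters per unit interval.

## I. INTRODUCTION

In [1], Csiszár proved that the distributions generated by Blahut's algorithm [2] converge if the reproducing alphabet is finite. For infinite alphabets he obtained convergence under a compactness condition, provided that the optimal distribution $q^*$ is unique. He noted that the sums $\sum_k q_k^*\exp(s\rho_{jk})$ are unique in any case, and that the size of the source alphabet played no part in his proofs. We ask whether these sums single out $q^*$ among the optimal distributions in the basic case of a real source and squared error, whatever the source alphabet.

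The answer is affirmative at both extremes. For finite alphabets this is Lindsay's theorem on maximum likelihood mixtures [3], [4]. For alphabets with an accumulation point it follows at once from analyticity. In the plane uniqueness can fail, since a normal mixture may have more modes than components [5], but on the line that mechanism is not available.

We shall show that uniqueness nevertheless fails on the line, and that $R(d)$ need not be strictly convex. Our second theorem shows that, among alphabets of bounded density, the exponential tails of the example cannot be replaced by superexponential ones. The main tool is the counting of sign changes, as in [3]. A related phenomenon appears in [6], where interpolation by equally spaced normal densities is shown to depend on the average displacement of the nodes.

## II. PRELIMINARIES

Let the source $p$ be a distribution on the line with finite variance. Its *alphabet* is its closed support $X$. The reproducing alphabet is the whole line, and the loss is $(x-y)^2$. With $I(Q)$ and $D(Q)$ denoting the mutual information and average loss of a channel $Q$, the supporting line of $R(d)$ with slope $s<0$ has intercept

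$$F_s=\inf_Q\{I(Q)-sD(Q)\}=\inf_q\Big\{-\int\log\Big(\int e^{s(x-y)^2}q(dy)\Big)\,p(dx)\Big\}.\tag{1}$$

We call $q$ *optimal* if it attains the second infimum. The first is attained exactly by the channels $Q(dy|x)\propto e^{s(x-y)^2}q(dy)$ with $q$ optimal, and for each $d>0$ some channel attains $R(d)$; see [1], [7].

By a change of scale we take $s=-1/2$. Let $\phi_t$ be the centered normal density of variance $t$, and $\phi=\phi_1$. Set

$$w=\frac{p}{q*\phi},\qquad c=w*\phi .\tag{2}$$

The Kuhn–Tucker conditions say that $q$ is optimal if and only if $c\le1$ everywhere. In that case $q$ is carried by $\{c=1\}$. By strict concavity of the logarithm, all optimal $q$ give the same values of $q*\phi$ on $X$; these are Csiszár's sums. The joint distribution of source and reproduction is $\phi(x-y)w(dx)q(dy)$, so that

$$D(Q)=1+\int c''\,dq.\tag{3}$$

All measures below have uniformly bounded variation on unit intervals. A set has *bounded density* if the number of its points in a closed unit interval is bounded. We shall use three classical facts.

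A) *Descartes' rule* [8]. Say that a signed measure $\mu$ has at most $n$ sign changes if $P\mu$ is positive and nonzero for some real-rooted polynomial $P$ of degree at most $n$. Then $\mu*\phi_t$ has at most $n$ real zeros, counting multiplicities. Thus a nonzero measure with $n+1$ atoms gives at most $n$ zeros, and exactly $n$ only if its masses alternate in sign. In particular, square matrices $(\phi(x_i-y_j))$ with distinct nodes are nonsingular. A positive measure minus $m$ atoms has at most $2m$ sign changes.

B) *Splitting of zeros.* If $\mu*\phi$ has a zero of order $m$ at $y$, then $\mu*\phi_t$ has $m$ sign changes near $y$ for $t<1$ close to 1. Indeed, by Taylor's formula and the heat equation, $\eta^{-m/2}(\mu*\phi_{1-\eta})(y+u\sqrt\eta)$ tends to a nonzero multiple of the $m$th Hermite polynomial.

C) *Quadrature.* For every $m$-point set $Y$ there is a positive measure $w_Y$ with $m$ atoms such that $w_Y*\phi\le1$, with equality exactly on $Y$.

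To see this, note that the $2m$ functions $\phi(x-y)$, $x\phi(x-y)$, $y\in Y$, form a Chebyshev system. Their Lebesgue integrals form an interior point of the moment cone on the line, hence also on a long compact interval. By the Markov–Krein theorem [9, Ch. II], such a point is represented by a positive measure $w_Y$ with $m$ atoms. Then $1-w_Y*\phi$ has double zeros on $Y$, has no other zeros by A), and tends to 1 at infinity.

The first lemma is a form of Smith's comparison theorem [10]. Fix a point $v$. For an $n$-point set $V$ not containing $v$, let $\mathcal H(V)$ consist of the functions $\phi(x-v)+\sum_{y\in V}\gamma_y\phi(x-y)$. Another such set $U$ is *inside* $V$ if the two can be matched so that each point of $U$ equals its partner or lies between it and $v$.

*Lemma 1:* If $U$ is inside $V$ and $H\in\mathcal H(V)$ has $n$ distinct zeros, then the member $G$ of $\mathcal H(U)$ with those zeros satisfies $|G|\le|H|$ everywhere.

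*Proof:* Match the sets in order, and move the points one at a time, starting nearest to $v$. It then suffices to treat a single move that passes no other point. By A), the functions $G$, $H$, and $H-G$ have the same $n$ simple zeros and no others, and their coefficients alternate. The coefficients of $G$ and $H$ agree at $v$. Those of $H$ and $H-G$ agree at the original position of the moved point. Hence, on the side of that point, the outermost coefficients of all three functions have the same sign. The functions therefore agree in sign everywhere, and $|H|=|G|+|H-G|$. ∎

*Lemma 2:* Let $\sigma$ be a finite signed measure carried by a set with at most $M$ points in each closed unit interval. Let $G$ be smooth and supported in $[y-1,y+1]$, and let $\|G\|$ be the maximum modulus of its derivatives of orders $0,\dots,4M$. Then

$$\Big|\int G\,d\sigma\Big|\le C(M)\,\|G\|\int|(\sigma*\phi)(x)|\,e^{-(x-y)^2/5}\,dx.$$

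*Proof:* Take $y=0$ and put $E(\zeta)=e^{-\zeta^2/4}\prod(1-\zeta^2/z^2)$, the product being over the atoms with $|z|>2$. The product has modulus at most $e^{2\pi M|\zeta|}$, and $|E|$ is bounded below on $|\zeta|\le3/2$ in terms of $M$.

Let the polynomial $P$ interpolate $G/E$ at the atoms in $[-2,2]$. By Newton's formula, its degree is less than $4M$ and its coefficients are at most $C\|G\|$. Moreover, $PE=G$ at every atom. The function $K(x)=\int(PE)(x+iu)\phi(u)\,du$ satisfies $|K(x)|\le C\|G\|e^{-x^2/5}$, and $K*\phi=PE$ by the mean value property. Thus $\int G\,d\sigma=\int K\cdot(\sigma*\phi)\,dx$. ∎

Finally, let $f$ be analytic in a horizontal strip, with its first three derivatives $O(\eta)$, where $\eta$ is small. At distance at least 1 from the boundary, the equation $\xi=\zeta+f'(\xi)$ can be solved by contraction. We set

$$\tilde f(\zeta)=f(\xi)-\tfrac12(\xi-\zeta)^2=\big(f+\tfrac12f'^2+\tfrac12f'^2f''\big)(\zeta)+O(\eta^4).\tag{4}$$

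*Lemma 3:* Let $a$ and $\vartheta$ be analytic for $|\operatorname{Im}\zeta|\le4$ and real on the real axis, with first three derivatives bounded by $\eta$. Define $x_j$ by $\lambda(x_j+\vartheta(x_j))=j\pi$, and put $m_j=\pi/[\lambda(1+\vartheta'(x_j))]$. If $\eta$ is small enough and $\lambda$ large enough, then for every integer $n$:

i) $\sum_j m_j\phi_{1/\lambda}(y-x_j)-1$ has sign $(-1)^n$ wherever
$$\lambda\big[2y+\operatorname{Im}\widetilde{(2i\vartheta)}(y+2i)\big]=n\pi;$$

ii) $\sum_j(-1)^jm_je^{\lambda a(x_j)}\phi_{1/\lambda}(y-x_j)$ has sign $(-1)^n$ wherever
$$\lambda\big[y+\operatorname{Im}\widetilde{(a+i\vartheta)}(y+i)\big]=n\pi.$$

*Proof:* By Poisson summation, the two expressions are sums of the integrals

$$W_m=\int e^{\lambda[a(x)+im(x+\vartheta(x))]}\phi_{1/\lambda}(y-x)\,dx.$$

In i) the sum is over even $m\ne0$, with $a=0$, and in ii) it is over odd $m$. Also $W_{-m}=\overline{W_m}$.

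For $m=1,2$, put $f=a+im\vartheta$ and $\zeta=y+im$, and move the contour to the horizontal line through $\xi$. This gives

$$W_m=e^{\lambda[imy-m^2/2+\tilde f(\zeta)]}\int e^{\lambda[f(\xi+u)-f(\xi)-uf'(\xi)]}\phi_{1/\lambda}(u)\,du.$$

Since $|f''|\le3\eta$, the last integral differs from 1 by at most $(1-3\eta)^{-1/2}-1$. In particular, $|W_m|=\exp\lambda[a(y)-m^2/2+O(\eta)]$.

For $m\ge3$, integration along $\operatorname{Im}x=3$ gives

$$|W_m|\le2\exp\lambda[a(y)+9/2-3m(1-\eta)+4\eta].$$

Hence at the stated points the sign is that of $\operatorname{Re}W_2$ in i), and that of $\operatorname{Re}W_1$ in ii). ∎

## III. THE THEOREMS

*Theorem 1:* There is a real source $p$, whose alphabet has bounded density and which satisfies $\int e^{\beta|x|}dp<\infty$ for some $\beta>0$, with the following property. For squared error and $s=-1/2$, two distributions with disjoint supports are both optimal, and they yield different average losses. Consequently the $R(d)$ curve contains a straight segment of slope $-1/2$.

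*Proof:* It suffices to find a positive measure $w$, whose support $X$ has bounded density, and a signed measure $\sigma$ with an exponential moment, carried by a discrete set, such that

$$c=w*\phi\le1,\qquad c=1\ \text{ on }\operatorname{supp}\sigma,\qquad\sigma*\phi=0\ \text{ on }X,\qquad\int c''\,d\sigma\ne0.\tag{5}$$

Indeed, then $\int d\sigma=\int c\,d\sigma=\int\sigma*\phi\,dw=0$. After normalization, $\sigma=q^+-q^-$ with distributions $q^\pm$ of disjoint supports. Put

$$p=(q^+*\phi)\,w=(q^-*\phi)\,w.$$

This measure has mass $\int c\,dq^\pm=1$. Both $q^\pm$ are optimal for it by (2), and their losses differ by (3). For real $\beta$ of small modulus,

$$\int e^{\beta x}dp=e^{\beta^2/2}\int e^{\beta y}c(y+\beta)\,q^+(dy)<\infty.$$

We obtain (5) in five steps.

*1) A third-order calculation.* Lemma 3 associates with a pair $\theta,a$ the functions

$$\psi(x)=\tfrac12\operatorname{Im}\widetilde{(2i\theta)}(x+2i),\qquad\hat\theta(x)=\operatorname{Im}\widetilde{(a+i\psi)}(x+i).\tag{6}$$

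Roughly speaking, $\theta$ will describe the source letters, $\psi$ the reproducing letters, and $\hat\theta$ the zeros of $\sigma*\phi$. We first try to make $\hat\theta$ equal to $\theta$ with periodic functions.

Let $k=\log2$. For a real trigonometric polynomial $f$ of period $2\pi/k$, denote its mean by $\langle f\rangle$ and write $f(x+im)=\mathcal R_mf+i\mathcal I_mf$. At frequency $jk$, the operator $\mathcal R_m$ multiplies by $\cosh mjk$. The operator $\mathcal I_m$ sends $\sin$ to $\sinh(mjk)\cos$ and $\cos$ to $-\sinh(mjk)\sin$. These operators commute with each other and with differentiation, and $\mathcal I_2=2\mathcal R_1\mathcal I_1$. Each $\mathcal R_m$ is symmetric. Each $\mathcal I_m$ is skew-symmetric, and invertible on polynomials of mean zero.

Take

$$\theta=\epsilon\theta_1,\qquad\theta_1=k^{-1}(\cos kx+\tfrac12\cos2kx),\qquad a=\epsilon a_1+\epsilon^2a_2+\epsilon^3a_3,$$

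and expand (6) modulo $\epsilon^4$ by (4). Then $\psi=\sum\epsilon^j\psi_j$, where

$$\psi_1=\mathcal R_2\theta_1,\qquad\psi_2=-\mathcal I_2(\theta_1'^2).$$

The coefficient of $\epsilon^j$ in $\hat\theta$ is $\mathcal I_1a_j$ plus terms involving only earlier $a$'s. We can therefore choose real trigonometric polynomials $a_1,a_2,a_3$ so that $\hat\theta-\theta$ is a constant $\kappa$ modulo $\epsilon^4$. Shifts preserve means and $f'^2f''$ is a derivative, so $\langle\psi\rangle=0$ and $\kappa=\langle a'\psi'\rangle$ to this order.

Write $(a_1+i\psi_1)(x+i)=\rho+i\theta_1$. Shifting back gives $\rho'=\mathcal I_1^{-1}(\mathcal R_1-\mathcal R_2)\theta_1'$. Modulo $\epsilon^3$, the equation $\hat\theta'=\theta'$ reads

$$\mathcal I_1a'=\epsilon\theta_1'-\mathcal R_1\psi'-\epsilon^2(\rho'\theta_1')'.$$

Substitute this in $\langle a'\psi'\rangle$. The terms $\langle\psi'\,\mathcal I_1^{-1}\mathcal R_1\psi'\rangle$ and $\langle\psi_1'\,\mathcal I_1^{-1}\theta_1'\rangle$ vanish by skew-symmetry. There remains $\kappa=\kappa_3\epsilon^3$, with

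$$\kappa_3=-2\big\langle\theta_1'^2\,\mathcal R_1\theta_1''\big\rangle-\big\langle\rho'\theta_1'\,\mathcal I_1^{-1}\mathcal R_2\theta_1''\big\rangle.$$

With $u=kx$, the factors are

$$-\theta_1'=\sin u+\sin2u,\qquad-\mathcal R_1\theta_1''=k\big(\tfrac54\cos u+\tfrac{17}4\cos2u\big),$$

$$-\rho'=\tfrac76\cos u+\tfrac{63}{20}\cos2u,\qquad-\mathcal I_1^{-1}\mathcal R_2\theta_1''=k\big(\tfrac{17}6\sin u+\tfrac{257}{30}\sin2u\big).$$

Since $\langle\sin u\sin2u\cos u\rangle=\frac14=-\langle\sin^2u\cos2u\rangle$, we obtain

$$\kappa_3=-\tfrac78k+\tfrac k4\Big[\tfrac76\big(\tfrac{17}6+\tfrac{257}{30}\big)-\tfrac{63}{20}\cdot\tfrac{17}6\Big]=\tfrac7{32}\log2>0.\tag{7}$$

*2) A surplus of zeros.* The mismatch $\kappa_3\epsilon^3$ is odd in $\epsilon$, so we use opposite signs at the two ends of the line. Let $\chi=\tanh(x/10)$, and now put

$$\theta=\epsilon\chi\theta_1,\qquad a=\sum_{j=1}^3(\epsilon\chi)^ja_j-\epsilon^4\log\cosh(x/10).$$

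Define $\psi$ and $\hat\theta$ exactly by (6). The functions $\theta,a$ are analytic for $|\operatorname{Im}x|\le12$, and $\psi$ extends by reflection to $|\operatorname{Im}x|\le9$. Their first three derivatives are $O(\epsilon)$ for $|\operatorname{Im}x|\le8$. As $\operatorname{Re}x\to\pm\infty$, the function $\chi$ tends to $\pm1$ and its derivatives tend to 0. The last term of $a$ is real on the axis and has derivative $O(\epsilon^4)$, so it changes $\hat\theta$ by $O(\epsilon^4)$. Hence

$$\hat\theta(x)-\theta(x)=\pm\kappa_3\epsilon^3+O(\epsilon^4)+o(1),\qquad x\to\pm\infty.\tag{8}$$

Fix $\epsilon>0$ small, and then $\lambda$ large. Apply Lemma 3 i) with $\vartheta=\theta+\pi/(2\lambda)$, and call the measure occurring there $w_0$ and its support $X_0$. Apply Lemma 3 ii) with $\vartheta=\psi$, and call the signed measure $\tau$ and its support $B=(b_j)$. Let $T$ be the set where $\lambda(x+\hat\theta(x))$ is a multiple of $\pi$.

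Dilate the line by $\sqrt\lambda$, and multiply $w_0$ by $\sqrt\lambda$. The gaps of $B$ lie between two positive constants, and for some $\alpha,A>0$ the following hold.

a) $w_0*\phi<1$ on $B$, and $w_0*\phi>1$ somewhere in each gap of $B$.

b) $0<|\tau\{b_j\}|\le Ce^{-2\alpha|b_j|}$, and $g_0=\tau*\phi$ alternates strictly in sign on $T$.

c) $\#(T\cap J)\ge\#(X_0\cap J)+4$ for every compact interval $J\supset[-A,A]$.

For c), observe that by (8) the difference of the two counts is at least $\lambda\kappa_3\epsilon^3/\pi-2$. These objects are fixed from now on.

*3) The measure $w$.* For small $\delta>0$, define

$$z_j=\begin{cases}b_j,&j\text{ odd or zero},\\ b_{j-1}+\delta,&j>0\text{ even},\\ b_{j+1}-\delta,&j<0\text{ even}.\end{cases}$$

Apart from $z_0$, these points come in close pairs. Constants below do not depend on $\delta$.

Suppose that $\mu,\mu'$ are distinct positive measures with discrete supports, that $\mu$ has $m$ atoms, and that $(\mu'-\mu)*\phi$ has at least $2m$ zeros. Then an atom of $\mu'$ lies between any two atoms of $\mu$, since otherwise $\mu'-\mu$ would have at most $2m-2$ sign changes. Thus in every interval $\mu$ has at most one atom more than $\mu'$.

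Choose $y_j$ strictly between $\max(z_j,b_j)$ and $\min(z_{j+1},b_{j+1})$. Consider the quadratures C) for the three sets

$$\{z_j:|j|\le N\},\qquad\{y_j:-N-1\le j\le N\},\qquad\{b_j:|j|\le N+1\},$$

followed by $w_0$. By interlacing and a), the preceding remark applies to each consecutive pair of these four measures. Denote the first by $w^N$, and let $w$ be a vague limit point of $w^N$ as $N\to\infty$. Then $c=w*\phi\le1$ and $c(z_j)=1$ for all $j$. The support $X$ of $w$ satisfies

$$\#(X\cap J)\le\#(X_0\cap J)+3\tag{9}$$

for every compact interval $J$.

Since $c\le1$, the masses of unit intervals under $w$ are bounded by an absolute constant, and so is $c^{(4)}$. It follows that every $z_j$ is within a fixed distance of $X$. Also, $1-c$ has four zeros in the interval spanned by each pair, so Rolle's theorem gives

$$|c''(z_j)|\le C\delta^2,\qquad j\ne0.\tag{10}$$

We claim that, on the other hand,

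$$c''(z_0)\le-\gamma<0.\tag{11}$$

It suffices to prove this for $w^N$, uniformly in $N$ and $\delta$. Suppose that it fails. Then a sequence of these measures converges vaguely to a discrete measure $w^\infty$ for which $1-w^\infty*\phi$ has a zero of order at least 3 at $z_0$. The order is finite, because convolution with $\phi$ is injective and $w^\infty$ is not Lebesgue measure.

By B), there are $t_0<1$ and a short interval $J$ around $z_0$, containing no other $z_j$, with two properties. The function $1-w^\infty*\phi_t$ is positive at the ends of $J$ for $t_0\le t\le1$, and it changes sign at least three times in $J$ for $t=t_0$. The same then holds for $h_t=1-w^N*\phi_t$, for some member of the sequence.

Now $h_t$ has exactly $4N+2$ zeros for each $t\in[t_0,1]$. It has at most that many by A), and at least that many by A) applied to $h_1=h_t*\phi_{1-t}$. The zeros stay in a compact set. The numbers of zeros inside and outside $J$ are both upper semicontinuous in $t$ and have a constant sum, so both are constant. But $h_1$ has only two zeros in $J$. This proves (11).

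*4) Placing the zeros on $X$.* Let $v\in T$, and let $V$ be an $n$-point set not containing $v$. Suppose that some subset of $T\setminus\{v\}$ is inside $V$. We claim that there is a measure $\nu$ on $B$ with

$$|\nu|\le|\tau|,\qquad\nu*\phi=0\ \text{ on }V,\qquad(\nu*\phi)(v)=g_0(v).\tag{12}$$

Replace each point of the subset by a zero of $g_0$ in the adjacent gap of $T$, on the side of $v$. The resulting set $U$ is inside $V$. If $H\in\mathcal H(V)$ has $n$ distinct zeros, Lemma 1 supplies $G\in\mathcal H(U)$ with

$$|g_0(v)|=\Big|\int G\,d\tau\Big|\le\int|H|\,d|\tau|.\tag{13}$$

The inequality between the outer terms holds for every $H\in\mathcal H(V)$. Indeed, the integral over a large finite part of $B$ is a coercive piecewise linear function of the coefficients, so it has a minimizer with $n$ zeros in $B$. These minimizers remain bounded as the finite part increases, and the omitted part of their integrals tends to 0. The Hahn–Banach theorem in $L^1(|\tau|)$ now yields (12).

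Let $n_+$ be the maximum over $x\ge A$ of $\#(X\cap(A,x])-\#(T\cap(A,x])$, and define $n_-$ symmetrically. Let $X^\circ$ consist of $X\cap[-A,A]$ together with the next $n_+$ points of $X$ on the right and the next $n_-$ on the left. Put $T^\circ=T\cap[-A,A]$. By c) and (9), $\#X^\circ<\#T^\circ$.

Fix $r$ and put $X_r=X\cap[-r,r]$. For each $v\in T^\circ$, (12) applies to $V=(T^\circ\setminus\{v\})\cup(X_r\setminus X^\circ)$. Since $\#X^\circ<\#T^\circ$, some combination of the resulting functions $\nu*\phi$, with largest coefficient of modulus 1, also vanishes on $X^\circ$. After normalization we have a measure $\nu$ on $B$, with masses $\nu_j$, such that

$$\nu*\phi=0\ \text{ on }X_r,\qquad(\nu*\phi)(v)=1\ \text{ for some }v\in T^\circ,\qquad\sum_{j\ne0}|\nu_j|e^{\alpha|b_j|}\le C.\tag{14}$$

Here $C$ depends on neither $r$ nor $\delta$.

Now let $n=\#X_r$. The integrals of finitely many functions against a positive measure can be reproduced by a finitely supported positive measure [11]. Applying this to $|\nu|$, we may suppose that $\nu$ has finite support. If it has more than $n$ atoms besides $b_0$, the $n+1$ equations in (14) leave a free direction supported on those atoms and $b_0$. Moving along it, we can remove one of those atoms without increasing the sum in (14).

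We thus arrive at a measure with at most $n$ atoms besides $b_0$. By A), it has exactly $n+1$ atoms, including $b_0$. By (14), $|\nu_0|$ is bounded above.

We claim that $|\nu_0|$ is also bounded away from 0 for large $r$, uniformly in $\delta$. Otherwise a sequence of these measures, with $r\to\infty$, converges in variation to a nonzero measure $\nu^\infty$ having no mass at $b_0$. The function $\nu^\infty*\phi$ has a zero within a fixed distance of every $b_j$. Hence $\nu^\infty$ has atoms $b'<b_0<b''$, for an extreme atom would determine the sign of this function at one end of the line.

For a measure of the sequence, write $e^{x^2/2}(\nu*\phi)(x)=\sum_b\gamma_be^{bx}$, where $\gamma_b=\nu\{b\}\phi(b)$. Apply the operator $\prod(d/dx-b)$, the product being over the $n-2$ atoms other than $b',b_0,b''$. By Rolle's theorem the remaining trinomial has two zeros. Its coefficients therefore alternate, and at a zero the modulus of the middle term is the sum of the other two. Writing $b_0=\omega b'+(1-\omega)b''$, we get

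$$|\gamma_{b_0}|\ge|\gamma_{b'}|^\omega|\gamma_{b''}|^{1-\omega}\prod_b\frac{|b'-b|^\omega|b''-b|^{1-\omega}}{|b_0-b|}.$$

The factors are positive and equal to $1+O(b^{-2})$, so the product is bounded below whichever points of $B$ occur in it. This contradicts $\nu_0\to0$, and the claim follows.

*5) The measure $\sigma$.* The function $H=\nu*\phi/\nu_0$ has the $n$ zeros $X_r$ and satisfies $|H(x)|\le Ce^{-\alpha|x|}$. Each $z_j$ equals $b_j$ or lies between $b_j$ and $b_0$. Lemma 1, with $v=b_0$, therefore gives a measure $\sigma$ on the points $z_j$ such that

$$\sigma\{z_0\}=1,\qquad\sigma*\phi=0\ \text{ on }X_r,\qquad|\sigma*\phi|\le|H|.$$

Apply Lemma 2 to a function that equals 1 at $z_j$ and vanishes at the other points. It can be taken to be a fixed bump times a linear function of slope $\pm1/\delta$. We obtain

$$|\sigma\{z_j\}|\le C\delta^{-1}e^{-\alpha|z_j|}.\tag{15}$$

Let $r\to\infty$ along a subsequence. The limit $\sigma$ satisfies (15) and $\sigma\{z_0\}=1$, and $\sigma*\phi$ vanishes on $X$. By (10), (11), and (15),

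$$\int c''\,d\sigma\le-\gamma+C\delta.$$

For small $\delta$ this is negative, and (5) is proved. ∎

*Theorem 2:* Let $p$ be a real source of finite variance. Suppose that either

i) its alphabet has a finite accumulation point, or

ii) its alphabet has bounded density, and $\int e^{\beta|x|}dp<\infty$ for every $\beta$.

Then, for squared error, the optimal distribution is unique for every $s<0$, and $R(d)$ is strictly convex for $0<d<\operatorname{Var}p$.

*Proof:* Since every point of the curve is attained, a straight segment would yield two optimal distributions. So let $\sigma\ne0$ be the difference of two optimal distributions. The entire function $g=\sigma*\phi$ vanishes on $X$ but not identically. This settles the familiar case i).

For ii) we need a local version of A), which we obtain by Sturm's method of following regions of constant sign (cf. [12]). Put $u(x,t)=(\mu*\phi_t)(x)$, and suppose that $u(\cdot,1)$ has $n\ge1$ zeros in $(x_1,x_2)$. A *barrier* for $x_i$ consists of a positive solution $\omega_i$ of the heat equation on $\mathbb R\times[0,1]$, and a segment from $(A_i,0)$ to the line $t=1$, such that

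$$|u(x_i,1)|>\omega_i(x_i,1),\qquad u\cdot\operatorname{sgn}u(x_i,1)\le\omega_i\ \text{ on the segment for }t>0.$$

The first segment must end to the left of $x_1$, and the second to the right of $x_2$. We claim that if both barriers exist, the restriction of $\mu$ to $[A_1-1,A_2+1]$ has at least $n$ sign changes.

By B), at a time $t'<1$ close to 1 there are at least $n+1$ points, beginning with $x_1$ and ending with $x_2$, at which $u$ alternates in sign. At each of them $\pm u>\omega$. Here $\omega=\omega_i$ at the two ends, and $\omega$ is a small positive constant at the other points.

For $0<t<t'$, the component of $\{\pm u>\omega\}$ in $\mathbb R\times[t,t']$ containing such a point reaches time $t$. Otherwise $\pm u-\omega$, which is bounded above, would violate the maximum principle on that component. This gives paths of alternating sign down to time $t$. Consecutive paths cannot meet, and the outer ones cannot cross the segments. So for small $t$ the function $u(\cdot,t)$ alternates at $n+1$ points of $[A_1-\frac12,A_2+\frac12]$, with modulus bounded below independently of $t$. The part of $\mu$ outside $[A_1-1,A_2+1]$ contributes $o(1)$ there as $t\to0$. The claim follows from A).

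Apply this first to $\mu=dx-w$, for which $u\le1$. There is $\eta>0$ such that $1-c>2\eta$ somewhere in every unit interval. Otherwise a vague limit of translates of $w$ would be a discrete measure whose convolution with $\phi$ is identically 1.

Given an interval $[y_1,y_2]$, choose such points $x_1\in[y_1-2,y_1-1]$ and $x_2\in[y_2+1,y_2+2]$. Barriers are provided by $\eta e^{x_1-x+t/2}$ and $\eta e^{x-x_2+t/2}$, with vertical segments at distance $\log(1/\eta)$. The points of $Z=\{c=1\}$ are multiple zeros of $1-c$. Hence, for a constant $L_0$,

$$\#(Z\cap[y_1,y_2])\le\#(X\cap[y_1-L_0,\,y_2+L_0]).\tag{16}$$

In particular, $Z$ has at most $M$ points in each closed unit interval, for some $M$.

Next take $\mu=\sigma$, which is carried by $Z$. Since $c'=0$ on $Z$, the reproduction is the conditional mean of the source. By Jensen's inequality, $\sigma$ therefore has all exponential moments. For $\beta>0$, put $\hat u(\cdot,t)=(e^{\beta z}\sigma(dz))*\phi_t$, so that

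$$u(y+\beta t,t)=e^{-\beta y-\beta^2t/2}\,\hat u(y,t).\tag{17}$$

Let $x_2$ maximize $e^{\beta x}|g(x)|$. Then $|\hat u(\cdot,1)|$ attains its maximum $m$ at $y^*=x_2-\beta$.

Every unit interval contains a point $y$ at distance at least $1/(2M+2)$ from $Z$. Cut off the function $\phi_t(y-\cdot)$ near $y$, and apply Lemma 2 with a partition of unity. This gives $|\hat u(y,t)|\le Cm$ for $0<t\le1$, where $C\ge1$ does not depend on $\beta$. Choose such a point $A_2$ in $[y^*+L,\,y^*+L+1]$, with $L=\log2C$. The function $\frac m2e^{y-y^*+t/2}$ and the segment $y=A_2$, transformed by (17), form a barrier for $x_2$.

Symmetrically, let $x_1$ maximize $e^{-\beta x}|g(x)|$. We obtain two barriers, with

$$A_1\ge x_1+\beta-L-1,\qquad A_2\le x_2-\beta+L+1.$$

Since $g$ is bounded and vanishes on no half-line, $x_1\to-\infty$ and $x_2\to\infty$ as $\beta\to\infty$. For large $\beta$, the interval $(x_1,x_2)$ thus meets $X$, and the claim together with (16) gives

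$$\#(X\cap[x_1,x_2])<\#(Z\cap[A_1-1,A_2+1])\le\#(X\cap[x_1,x_2]).$$

This contradiction completes the proof. ∎

## IV. DISCUSSION

For a real source and squared error, then, the size of the source alphabet does matter. The optimal distribution is unique when the alphabet is finite or uncountable, but not always when it is countably infinite. In statistical terms, the uniqueness of the maximum likelihood mixing distribution for normal location mixtures [3], [4] does not extend from empirical distributions to all discrete ones.

Under the hypotheses of Theorem 2, which cover for instance the Poisson source, the argument of [1] shows that Blahut's iterates $q^{(n)}$ converge weakly to $q^*$ from every $q^{(1)}$ of full support. Indeed, the last functional in (1) is weakly continuous, and the distributions of finite divergence from $q^{(1)}$ are weakly dense. The values therefore converge to $F_s$. By Fatou's lemma, every vague limit point of the iterates has mass 1 and is optimal.

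For the source of Theorem 1, take the support of $\sigma$ as reproducing alphabet. The compactness condition of [1] then holds. Yet each proper mixture of $q^+$ and $q^-$ is a strictly positive fixed point of the algorithm, and different mixtures yield different points of the $R(d)$ curve.

We have not decided whether the source in Theorem 1 can be integer-valued, nor whether the density condition in Theorem 2 ii) can be dropped.
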